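# A short solution to the marginal problem for sets of desirable gamble sets under the running intersection property

Claude

*Autonomous unpublished manuscript*

**Keywords:** sets of desirable gamble sets; marginal problem; running intersection property; representation

**Abstract.** We consider coherent sets of desirable gamble sets (SoDGSes) about finitely many variables with finite possibility spaces. Dąbrowska, Van Camp and Quaeghebeur showed that pairwise compatible SoDGSes with a finite representation have a common joint whenever their domains satisfy the running intersection property. We give a short proof of this theorem that uses only the definitions. With the help of De Bock and De Cooman's representation theorem, we then show that the joint we construct is the smallest one, and that a compactness argument removes the need for a finite representation.

## 1. Introduction

Suppose that one expert reports on the variables $X_1$ and $X_2$, and another on $X_2$ and $X_3$. If they agree about $X_2$, can their reports be merged without altering either? For probabilities they can. The same holds for any finite number of reports that agree in pairs, provided that their domains satisfy the *running intersection property* [1, 2]. Miranda and Zaffalon [3] extended this solution of the *marginal problem* to sets of desirable gambles.

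Our starting point is the work of Dąbrowska, Van Camp and Quaeghebeur [4, Theorem 7], who extended it further to coherent sets of desirable gamble sets (SoDGSes) with a finite representation. Their proof matches sets of desirable gambles that have *equal* marginals. A finite representation need not contain such matches, so they pass to the largest representations and study how these marginalise. Their argument also uses the representation theorem of [5], natural extension, and the theorem of [3].

Casanova, Kohlas and Zaffalon [6] take another route for sets of desirable gambles: they verify the axioms of an information algebra, and then use the general theory of these algebras. The conclusions of [4] announce preliminary work along these lines for SoDGSes, with or without a finite representation; see also the poster [7].

We prove the theorem of [4] with none of these tools. The observation is that the marginals of two sets of desirable gambles need not be equal: an *inclusion* is enough. Such an inclusion can always be found inside the given finite representations (Lemma 1), and it lets us combine the two sets while preserving one marginal (Lemma 2). Doing this once from each side merges two SoDGSes, and induction does the rest.

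The ingredients have precedents. The selection argument of Lemma 1 occurs in [4, Propositions 2, 3 and 5], in the last case together with an inclusion of marginals. Lemma 2 is an instance of the combination property established in [6], and its case $T=N$ is [4, Lemma 2]. The maximisation in its proof appears in [6, Theorem 1 of the arXiv version]. The induction is the classical one. Our contribution is to show that these steps, applied directly to the given representations, make up the whole proof. We prove each of them in full.

Section 2 fixes the definitions. Sections 3 and 4 contain one lemma each, on finite representations and on marginalisation. Section 5 proves the theorem, and ends with two complements on which that proof does not depend.

## 2. Sets of desirable gamble sets

### 2.1. Sets of desirable gambles

Let $\mathcal X$ be a non-empty finite possibility space, and $\mathcal L$ the linear space of *gambles*, the real-valued maps on $\mathcal X$. Gambles are ordered pointwise. We write $f>0$ when $f\ge0$ and $f\ne0$, use the same convention for pairs of coefficients, and let $\mathcal L_{>0}:=\{f\in\mathcal L: f>0\}$. For $B\subseteq\mathcal L$, the set $\operatorname{posi}(B)$ consists of the non-empty finite sums of positive multiples of members of $B$.

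**Definition 1** (Coherent set of desirable gambles). A set $D\subseteq\mathcal L$ is *coherent* when

- (D1) $0\notin D$;
- (D2) $\mathcal L_{>0}\subseteq D$;
- (D3) $\lambda f+\mu g\in D$ for all $f,g\in D$ and $(\lambda,\mu)>0$.

By (D2) and (D3), a coherent $D$ is *increasing*: if $f\in D$ and $f\le g$, then $g\in D$.

### 2.2. Sets of desirable gamble sets

A *gamble set* is a finite subset of $\mathcal L$, and $\mathcal Q$ is the set of all gamble sets. An SoDGS is a subset of $\mathcal Q$. It lists the gamble sets that an agent believes to contain a desirable gamble.

**Definition 2** (Coherent SoDGS [4, 5]). An SoDGS $K$ is *coherent* when

- (K0) $\emptyset\notin K$;
- (K1) $F\setminus\{0\}\in K$ for all $F\in K$;
- (K2) $\{f\}\in K$ for all $f\in\mathcal L_{>0}$;
- (K3) $\{\lambda^{f,g}f+\mu^{f,g}g: f\in F,\ g\in G\}\in K$ for all $F,G\in K$ and all choices of $(\lambda^{f,g},\mu^{f,g})>0$;
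- (K4) every gamble set that includes a member of $K$ belongs to $K$.

## 3. Finite representation

For a non-empty collection $\mathcal D$ of coherent sets of desirable gambles, let
$$K_{\mathcal D}:=\{F\in\mathcal Q: F\cap D\neq\emptyset\text{ for all }D\in\mathcal D\}.$$
This SoDGS is coherent: (K0) and (K4) are immediate, and (K1), (K2) and (K3) follow from (D1), (D2) and (D3), respectively, applied to each $D\in\mathcal D$.

**Definition 3** (Finite representation). Such a collection $\mathcal D$ *represents* $K$ when $K=K_{\mathcal D}$. If $\mathcal D$ is finite, it is a *finite representation* of $K$.

We will use finiteness only through the following fact.

**Lemma 1.** *Let $\mathcal D$ be a finite representation of $K$, and let $A\subseteq\mathcal L$. If no finite subset of $A$ belongs to $K$, then some $D\in\mathcal D$ is disjoint from $A$.*

**Proof.** Otherwise, choose $f_D\in D\cap A$ for every $D\in\mathcal D$. Then $\{f_D: D\in\mathcal D\}$ is a finite subset of $A$ that meets every $D\in\mathcal D$, and so belongs to $K$. ∎

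## 4. Multivariate sets of desirable gamble sets

### 4.1. Preliminaries

Let the variables $X_k$, with $k\in N:=\{1,\dots,n\}$, take values in non-empty finite sets $\mathcal X_k$. For $S\subseteq N$, put $\mathcal X_S:=\prod_{k\in S}\mathcal X_k$, which is a singleton if $S=\emptyset$. From now on $\mathcal X:=\mathcal X_N$.

We write $\mathcal L_S$ and $\mathcal Q_S$ for the gambles and the gamble sets on $\mathcal X_S$. As usual, we identify $\mathcal L_S$ with the subspace of those gambles in $\mathcal L$ that depend only on the coordinates in $S$. Coherence of a model *on* $\mathcal X_S$ is understood relative to $\mathcal L_S$.

### 4.2. Marginalisation

**Definition 4** (Marginalisation). Let $R\subseteq S\subseteq N$. The *$R$-marginals* of a set of desirable gambles $D$ and of an SoDGS $K$ on $\mathcal X_S$ are
$$\operatorname{marg}_R D:=D\cap\mathcal L_R\qquad\text{and}\qquad\operatorname{Marg}_R K:=K\cap\mathcal Q_R.$$

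Marginalising in two steps clearly gives the same result as marginalising in one, and $\operatorname{marg}_RD$ inherits (D1)–(D3) from $D$. A gamble set in $\mathcal Q_R$ meets $D$ exactly when it meets $\operatorname{marg}_RD$, so
$$\operatorname{Marg}_RK_{\mathcal D}\ \text{ is represented by }\ \{\operatorname{marg}_RD: D\in\mathcal D\}.\tag{1}$$
In particular, marginalisation preserves the existence of a finite representation.

We combine two sets of desirable gambles into one on $\mathcal X$ by letting
$$D\oplus D':=\operatorname{posi}(D\cup D'\cup\mathcal L_{>0}).$$
This set satisfies (D2) and (D3), so it is coherent as soon as it does not contain $0$.

**Lemma 2.** *Let $D$ and $D'$ be coherent sets of desirable gambles on $\mathcal X_S$ and $\mathcal X_T$, respectively, where $S,T\subseteq N$. If $\operatorname{marg}_{S\cap T}D'\subseteq D$, then $D\oplus D'$ is coherent and $\operatorname{marg}_S(D\oplus D')=D$.*

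**Proof.** It suffices to show that every $f\in(D\oplus D')\cap\mathcal L_S$ belongs to $D$, as this also excludes $f=0$. Collecting the terms that come from $D$, we see that either $f\in D$, or $f=g+u$ with $g\in D\cup\{0\}$ and $u\in\operatorname{posi}(D'\cup\mathcal L_{>0})$. In the latter case $u=f-g\in\mathcal L_S$, and by (D3) we need only show that $u\in D$.

If $u>0$, this is (D2). Otherwise $u\ge g'$ for some $g'\in D'$. Define $h\in\mathcal L_{S\cap T}$ by
$$h(x_{S\cap T}):=\max_{y\in\mathcal X_{T\setminus S}}g'(x_{S\cap T},y).$$
Since $u$ does not depend on the coordinates in $T\setminus S$, we have $g'\le h\le u$. As $D'$ is increasing, $h\in\operatorname{marg}_{S\cap T}D'\subseteq D$. As $D$ is increasing, $u\in D$. ∎

## 5. The marginal problem

### 5.1. Pairwise compatibility and compatibility

**Definition 5** (Compatibility [4]). Coherent SoDGSes $K_1,\dots,K_m$ on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$ are *pairwise compatible* when
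$$\operatorname{Marg}_{S_i\cap S_j}K_i=\operatorname{Marg}_{S_i\cap S_j}K_j\quad\text{for all }i,j.$$
They are *compatible* when they have a *joint*: a coherent SoDGS $J$ on $\mathcal X$ with $\operatorname{Marg}_{S_i}J=K_i$ for all $i$.

The two lemmas settle the case of two models.

**Proposition 1.** *Let $K$ on $\mathcal X_S$ and $K'$ on $\mathcal X_T$ be pairwise compatible coherent SoDGSes, with finite representations $\mathcal D$ and $\mathcal D'$. Then they have a joint with the finite representation*
$$\mathcal E:=\{D\oplus D': D\in\mathcal D,\ D'\in\mathcal D',\ 0\notin D\oplus D'\}.$$

**Proof.** Fix any $D\in\mathcal D$, and let $A:=\mathcal L_{S\cap T}\setminus D$. A finite subset of $A$ misses $D$, so it does not belong to $K$. By pairwise compatibility, it does not belong to $K'$ either. Lemma 1 therefore yields a $D'\in\mathcal D'$ disjoint from $A$, which means that $\operatorname{marg}_{S\cap T}D'\subseteq D$. By Lemma 2, $D\oplus D'$ belongs to $\mathcal E$ and has $S$-marginal $D$.

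So $\mathcal E$ is non-empty, and a gamble set in $\mathcal Q_S$ that meets all members of $\mathcal E$ meets all members of $\mathcal D$. The converse also holds, because each member of $\mathcal E$ includes a member of $\mathcal D$. Hence $\operatorname{Marg}_SK_{\mathcal E}=K$, and by symmetry $\operatorname{Marg}_TK_{\mathcal E}=K'$. ∎

The inclusion found in this proof cannot in general be improved to an equality of marginals.

**Example 1.** Take three binary variables, $S=\{1,2\}$ and $T=\{2,3\}$, and let $f_k\in\mathcal L_{\{k\}}$ take the values $1$ and $-1$. Let $\mathcal D=\{C_1,C_2\}$ with $C_k:=\operatorname{posi}(\{f_k\}\cup(\mathcal L_{>0}\cap\mathcal L_S))$, and let $\mathcal D'=\{D'\}$ with $D':=\mathcal L_{>0}\cap\mathcal L_T$.

The $\{2\}$-marginals of $C_1$ and $D'$ consist of the positive gambles only, and that of $C_2$ includes them. By (1), the two represented SoDGSes are pairwise compatible. Yet $C_2$ has no exact match in $\mathcal D'$, since $f_2\in C_2\setminus D'$.

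### 5.2. The running intersection property

**Definition 6** (Running intersection property). The sets $S_1,\dots,S_m\subseteq N$ satisfy (RIP) when, for every $\ell\in\{2,\dots,m\}$, there is an $i^\star<\ell$ such that
$$S_\ell\cap(S_1\cup\dots\cup S_{\ell-1})=S_\ell\cap S_{i^\star}.$$

We can now prove [4, Theorem 7].

**Theorem 1.** *Let $K_1,\dots,K_m$ be pairwise compatible coherent SoDGSes on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$, each with a finite representation. If $S_1,\dots,S_m$ satisfy (RIP), then $K_1,\dots,K_m$ are compatible, and they have a joint with a finite representation.*

**Proof.** By induction on $\ell$, we construct a joint $J_\ell$ of $K_1,\dots,K_\ell$ with a finite representation. For $\ell=1$, apply Proposition 1 to two copies of $K_1$.

For $\ell\ge2$, let $U:=S_1\cup\dots\cup S_{\ell-1}$ and $K:=\operatorname{Marg}_UJ_{\ell-1}$. Then $K$ has a finite representation by (1), and $\operatorname{Marg}_{S_i}K=K_i$ for all $i<\ell$. By (RIP), the set $R:=U\cap S_\ell$ equals $S_{i^\star}\cap S_\ell$ for some $i^\star<\ell$, whence
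$$\operatorname{Marg}_RK=\operatorname{Marg}_RK_{i^\star}=\operatorname{Marg}_RK_\ell.$$
Proposition 1 now provides a joint $J_\ell$ of $K$ and $K_\ell$ with a finite representation. It is a joint of $K_1,\dots,K_\ell$, because $\operatorname{Marg}_{S_i}J_\ell=\operatorname{Marg}_{S_i}K=K_i$ for all $i<\ell$. ∎

### 5.3. The smallest joint, and arbitrary representations

No outside result has been needed so far. Our two complements use the following one.

**Theorem 2** (De Bock and De Cooman [5, Theorem 9]). *Every coherent SoDGS $K$ is represented by the non-empty collection $\mathcal D_K$ of all coherent sets of desirable gambles that meet every member of $K$.*

The authors of [4] prefer their direct approach to information algebras because it builds the smallest joint, and a representation of it, step by step. The shorter proof retains this feature.

**Proposition 2.** *Under the assumptions of Theorem 1, the joint $J_m$ constructed in its proof is included in every joint of $K_1,\dots,K_m$.*

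**Proof.** In the setting of Proposition 1, let $J$ be a coherent SoDGS on $\mathcal X$ that includes $K$ and $K'$, and let $C\in\mathcal D_J$. No finite subset of $\mathcal L_S\setminus C$ belongs to $K$, so Lemma 1 gives a $D\in\mathcal D$ with $D\subseteq C$. Likewise, some $D'\in\mathcal D'$ is included in $C$. Then $D\oplus D'\subseteq C$, so $D\oplus D'\in\mathcal E$, and every member of $K_{\mathcal E}$ meets $C$. By Theorem 2, $K_{\mathcal E}\subseteq J$.

Now let $J$ be any joint of $K_1,\dots,K_m$. It includes each $K_\ell$, and if it includes $J_{\ell-1}$ then it includes the marginals of $J_{\ell-1}$. The first part therefore gives $J_\ell\subseteq J$ for $\ell=1,\dots,m$ in turn. ∎

To dispense with finite representations, we only have to replace Lemma 1. We use the familiar compactness argument of propositional logic. The connection between that logic and SoDGSes is developed in [8].

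**Lemma 3.** *Let $K$ be a coherent SoDGS, and let $A\subseteq\mathcal L$. If no finite subset of $A$ belongs to $K$, then some $D\in\mathcal D_K$ is disjoint from $A$.*

**Proof.** Regard subsets of $\mathcal L$ as points of $\{0,1\}^{\mathcal L}$, which is compact by Tychonoff's theorem. Each instance of (D1)–(D3) involves finitely many coordinates, and so does each condition $F\cap D\ne\emptyset$ with $F\in K$. Hence $\mathcal D_K$ is closed, and so is $\{D\in\mathcal D_K: f\notin D\}$ for each $f\in A$. By Theorem 2, every finite subset of $A$ misses some $D\in\mathcal D_K$. These closed sets thus have the finite intersection property, and therefore a common point. ∎

The resulting statement is the one announced in [4, Section 6].

**Theorem 3.** *Let $K_1,\dots,K_m$ be pairwise compatible coherent SoDGSes on $\mathcal X_{S_1},\dots,\mathcal X_{S_m}$. If $S_1,\dots,S_m$ satisfy (RIP), then $K_1,\dots,K_m$ are compatible.*

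**Proof.** In the proof of Proposition 1, take $\mathcal D:=\mathcal D_K$ and $\mathcal D':=\mathcal D_{K'}$, and use Lemma 3 in place of Lemma 1. This shows that any two pairwise compatible coherent SoDGSes have a joint. Marginals of coherent SoDGSes are coherent, by Theorem 2 and (1). The induction in the proof of Theorem 1 therefore applies, with all mention of finite representations omitted. ∎

## 6. Conclusions

On finite possibility spaces, the compatibility of pairwise compatible coherent SoDGSes under (RIP) rests on two facts. Each representing set of one model includes the shared marginal of a representing set of the other. Combining these two sets leaves the first unchanged on its own domain. For finite representations, both facts follow directly from the definitions. For arbitrary coherent SoDGSes, the first needs the representation theorem and compactness. We have not addressed conditional models or infinite gamble sets.

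## References

[1] N.N. Vorob'ev, Consistent families of measures and their extensions, Theory Probab. Appl. 7 (1962) 147–163.

[2] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, J. ACM 30 (1983) 479–513.

[3] E. Miranda, M. Zaffalon, Compatibility, desirability, and the running intersection property, Artif. Intell. 283 (2020) 103274.

[4] J. Dąbrowska, A. Van Camp, E. Quaeghebeur, The marginal problem for sets of desirable gambles sets with a finite representation, Int. J. Approx. Reason. 199 (2026) 109799. Conference version: Proc. Mach. Learn. Res. 290 (2025) 103–114.

[5] J. De Bock, G. De Cooman, Interpreting, axiomatising and representing coherent choice functions in terms of desirability, Proc. Mach. Learn. Res. 103 (2019) 125–134. arXiv:1903.00336.

[6] A. Casanova, J. Kohlas, M. Zaffalon, Information algebras in the theory of imprecise probabilities, Int. J. Approx. Reason. 142 (2022) 383–416. arXiv:2102.13368.

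[7] J. Dąbrowska, A. Van Camp, E. Quaeghebeur, Information algebra of sets of desirable gamble sets: compatibility and beyond, poster, ISIPTA 2025. https://sipta.org/blog/isipta-2025/poster-justyna.pdf.

[8] G. De Cooman, A. Van Camp, J. De Bock, The logic behind desirable sets of things, and its filter representation, Int. J. Approx. Reason. 172 (2024) 109241.
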